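\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eqd}{\stackrel{\mathcal{D}}{=}}

\begin{document}

\title{Hidden heteroresistance in the Galton--Watson model of
bactericidal potency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Galton--Watson model of Bogdanov, Kevei, Szalai and Virok all
bacteria die or divide with the same concentration dependent
probabilities, and the minimal inhibitory concentration (MIC) is
estimated from qPCR readings of the total cell count after $n$
generations. We determine how far the homogeneity assumption can be
checked or removed. For every $n\ge2$ and all parameter values we
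construct a mixture of strains, each obeying the same model, which has
exactly the same mean count in generation $n$ at every concentration,
although no concentration inhibits all of its strains. The construction
rests on the self-decomposability of the dose response curve, which we
derive from the zeros of a Krawtchouk polynomial. With Gaussian
measurement error and $x_0\ge 2^n$ initial cells per well, the number of
wells needed to tell the two populations apart in generation $n$ is of
order $(x_0/2^n)^2$, uniformly in $n$, even with adaptively chosen
concentrations. For fixed $n$, and mixtures with slopes bounded below and
a bounded exponential moment of the log-MIC, we also find the minimax
error of estimating the mean log-MIC from $N$ wells. It is of order
$\eta\log(e/\eta)$, where $\eta=\min\{1,x_0/\sqrt N\}$ if all wells are
read in generation $n$, and $\eta=1/\sqrt N$ if two different generations
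may be used.
\end{abstract}

\section{Introduction}

A bacterial isolate that appears susceptible to an antibiotic often
contains a small fraction of much more resistant cells. This phenomenon,
called heteroresistance, is easily missed by routine tests and can cause
treatment failure, see Andersson et al.~\cite{Andersson}.

In this paper we ask what a dose response experiment can reveal about it.
We work in the model of Bogdanov et al.~\cite{BKSV}. At antibiotic
concentration $c>0$ a cell either dies or divides, and its mean number of
offspring is
\begin{equation}\label{eq:m}
m_{\vartheta,\beta}(c)=\frac{2}{1+(c/\vartheta)^\beta}.
\end{equation}
Here $\beta>0$ is the slope, and $\vartheta>0$ is the minimal inhibitory
concentration (MIC), at which the process is critical. In the notation of
\cite{BKSV}, $\alpha=\vartheta^{-\beta}$. A well is inoculated with $x_0$
cells, and after $n$ generations quantitative PCR (qPCR) returns
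\begin{equation}\label{eq:C}
C=a-\log_2 Z_{n,x_0}+\varepsilon,
\qquad \varepsilon\sim N(0,\sigma_\varepsilon^2),
\end{equation}
where $Z_{n,x_0}$ counts live and dead cells together, and $\varepsilon$
is independent of it. In \cite{BKSV} consistent and asymptotically normal
estimators of $\vartheta$ and $\beta$ are obtained, and the model is shown
to fit \emph{Chlamydia trachomatis} data very well. Szalai and Kevei
\cite{SzK} treated colony counts in the same model. Both papers assume
that all cells have the same MIC.

One might hope that a good enough fit confirms this assumption, or that
the estimate remains close to a typical MIC when it fails. We show that
both hopes are false, even for a perfect fit of the mean at all
concentrations. For each $n\ge2$ and $\gamma>\beta$ there is exactly one
mixture of strains of slope $\gamma$ whose mean count in generation $n$
agrees with that of \eqref{eq:m} for every $c$. The distribution of its
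MIC has a power tail. Among all mixtures with this mean curve, the
geometric mean of the MIC takes precisely the values in
$(\vartheta e^{-h_n/\beta},\vartheta]$, with an explicit $h_n$. For the
azithromycin parameters in \cite{BKSV} the endpoints differ by a factor
of 11.

Such mixtures can be detected in generation $n$ only through the
fluctuations of the counts. For $x_0\ge2^n$ and fixed $\gamma/\beta$ and
$\sigma_\varepsilon$, we prove that order $(x_0/2^n)^2$ wells are necessary
and sufficient. We then fix $n$ and find the minimax rate for the mean
log-MIC over a nonparametric class of mixtures. With one reading time,
uniformly consistent estimation from $N$ wells is possible if and only if
$N/x_0^2\to\infty$. A second reading time removes the dependence on $x_0$.
We know of no earlier lower bounds for this model.

That variability between cells flattens a dose response curve is well
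known, see e.g.~Fallahi-Sichani et al.~\cite{Fallahi}. Closest to our
statistical problem are K\"ohn-Luque et al.~\cite{Kohn} and Wu et
al.~\cite{Wu}. They fit finitely many tumor subpopulations to total counts
at several doses and times, and assess the accuracy numerically. The idea
of using the variance of the branching process for this purpose appears in
\cite{Wu}. Zhang \cite{Zhang} bounds the rate heterogeneity that is
compatible with finitely many readings of a kinetic mixture.

Closest to our example is a fact from survival analysis: a positive stable
mixture of Weibull laws is again Weibull, with a smaller shape parameter
(Hougaard \cite{Hougaard}). This expresses the self-decomposability of the
Gumbel law, and we use the same mechanism. The law that arises here is a
mixture of $n$ generalized logistic laws. Each of these is
self-decomposable by Barndorff-Nielsen et al.~\cite{BKS}, but mixing does
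not in general preserve the property. The main new step is to prove it for
the mixture produced by counting live and dead cells together.

Section \ref{sect:model} introduces heterogeneous populations, and
Section \ref{sect:example} contains the example. Testing is treated in
Section \ref{sect:test} and estimation in Section \ref{sect:est}. In
Section \ref{sect:data} we evaluate the formulas at the parameters of
\cite{BKSV}. Proofs are deferred to the Appendix.

\section{The heterogeneous model}\label{sect:model}

A \emph{strain} is a pair $(\theta,\gamma)\in(0,\infty)^2$. In each
generation, independently, a live cell of this strain divides into two
cells of the same strain with probability $m_{\theta,\gamma}(c)/2$, and
dies otherwise. A \emph{population} is the law $G$ of a random strain
$(\Theta,B)$. Let $Z_n\in\{1,\ldots,2^n\}$ be the number of live and dead
cells in generation $n$, starting from one cell whose strain is drawn from
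$G$. The count $Z_{n,x_0}$ in \eqref{eq:C} is the sum of $x_0$ independent
copies of $Z_n$. The dependence on $c$ is suppressed. We write
\[
\lambda(G)=\E\log\Theta
\]
for the mean log-MIC, so that $e^{\lambda(G)}$ is the geometric mean MIC.
The model of \cite{BKSV} is the case when $G$ is a point mass.

For a single strain with offspring mean $m$, the mean of $Z_n$ is
$\mu_n(m)=1+\frac12(m+\cdots+m^n)$, see \cite[Section 3]{BKSV}. Put
$g_n(m)=(\mu_n(m)-1)/(2^n-1)$, and define a random variable $T=T_n$ by
\begin{equation}\label{eq:T}
\p(T>t)=g_n\Big(\frac{2}{1+e^t}\Big)
=\frac1{2^n-1}\sum_{k=1}^n\frac{2^{k-1}}{(1+e^t)^k},\qquad t\in\R.
\end{equation}
Thus the survival function of $T$ is the normalized dose response curve of
the strain $(1,1)$. Conditioning on the strain gives, at concentration $c$,
\begin{equation}\label{eq:mean}
\E_G Z_n=1+(2^n-1)\,\p(\log\Theta+T/B>\log c),
\end{equation}
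where $T$ is independent of $(\Theta,B)$.

The law of $T$ is governed by the polynomial
\[
Q(s)=\sum_{j=0}^{n-1}2^j\prod_{i=1}^j\Big(1-\frac si\Big)
=\sum_{j=0}^{n-1}(-2)^j\binom{s-1}{j}.
\]
This is the binary Krawtchouk polynomial of degree and length $n-1$,
evaluated at $s-1$. Separation of zeros, as in the next lemma, is a known
property of classical discrete orthogonal polynomials (Krasikov and Zarkh
\cite{KZ}). We give a direct proof.

\begin{lemma}\label{lemma:mgf}
The zeros $\rho_1<\cdots<\rho_{n-1}$ of $Q$ are real, and satisfy
$j<\rho_j<j+1$ and $\rho_{j+1}>\rho_j+1$. For $|\Re s|<1$
\begin{equation}\label{eq:M}
M(s):=\E e^{sT}=\frac{\pi s}{\sin\pi s}\,\frac{Q(s)}{2^n-1}
=\frac{\pi s}{\sin \pi s}\prod_{j=1}^{n-1}\Big(1-\frac s{\rho_j}\Big).
\end{equation}
Furthermore, $\Var\, T\le\pi^2/3$, and with $H_j=1+\frac12+\cdots+\frac1j$
\begin{equation}\label{eq:h}
h_n:=-\E T=\sum_{j=1}^{n-1}\frac1{\rho_j}
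=\frac1{2^n-1}\sum_{j=1}^{n-1}2^jH_j .
\end{equation}
The sequence $h_n$ is strictly increasing, $h_1=0$, and $h_n\le1+\log n$.
\end{lemma}

Areas under dose response curves depend on the population through two
numbers only. For a polynomial $g$ with $g(0)=0$ and $g(2)=1$ put
\[
h(g)=\int_\R\Big[\ind_{t<0}-g\Big(\frac2{1+e^t}\Big)\Big]dt .
\]

\begin{lemma}\label{lemma:area}
If $\E|\log\Theta|+\E B^{-1}<\infty$, then
\[
S_g(G):=\int_\R\big[\E g(m_{\Theta,B}(e^t))-\ind_{t<0}\big]dt
=\lambda(G)-h(g)\,\E B^{-1}.
\]
\end{lemma}

By \eqref{eq:T}, $h(g_n)=h_n$. We also use the polynomial
$\tilde g_n(m)$, defined as the mean of $(Z_n-1)^2/(2^n-1)^2$ for a single
strain with offspring mean $m$. If $n\ge2$ and $0<m<2$, then $1<Z_n<2^n$
with positive probability, so $\tilde g_n(m)<g_n(m)$. Hence
\begin{equation}\label{eq:htilde}
\tilde h_n:=h(\tilde g_n)>h_n,\qquad n\ge2.
\end{equation}

\section{Populations with the same dose response curve}
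\label{sect:example}

The following statement is the basis of the example.

\begin{proposition}\label{prop:sd}
For every $n\ge1$ the law of $T$ is self-decomposable. That is, for each
$r\in(0,1)$ there is an infinitely divisible random variable $U_r$,
independent of $T$, such that
\[
T\eqd U_r+rT .
\]
\end{proposition}

Fix $n\ge 2$ and $\vartheta,\beta>0$, and put $U_1=0$. For $r\in(0,1]$ let
$G_r$ be the population with
\begin{equation}\label{eq:Gr}
\Theta=\vartheta e^{U_r/\beta},\qquad B=\beta/r .
\end{equation}
Then $G_1$ is the homogeneous population \eqref{eq:m}. For $r<1$ the
population $G_r$ depends on $n$. We say that $G$ \emph{matches} $G_1$ if
$\E_GZ_n=\E_{G_1}Z_n$ at every concentration $c>0$.

\begin{proposition}\label{prop:match}
Let $n\ge2$ and $\vartheta,\beta>0$.
\begin{enumerate}
\item[(i)] A population with constant slope $B=\gamma$ that matches $G_1$
exists if and only if $\gamma\ge\beta$. It is then unique, and equals
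$G_{\beta/\gamma}$.
\item[(ii)] Under $G_r$, $0<r<1$,
\[
\p(\Theta>c)\sim\frac{1}{(2^n-1)M(r)}\Big(\frac{\vartheta}{c}\Big)^\beta
\qquad\text{as }c\to\infty.
\]
\item[(iii)] The mean log-MIC is finite for every population that matches
$G_1$, and the set of its values is
\[
\big(\log\vartheta-h_n/\beta,\ \log\vartheta\,\big].
\]
All of these are attained by \eqref{eq:Gr}, since
$\lambda(G_r)=\log\vartheta-(1-r)h_n/\beta$.
\end{enumerate}
\end{proposition}

Under $G_r$ with $r<1$ the fitted value $\vartheta$ is misleading in two
ways. By (iii) it overstates the resistance of a typical cell. By (ii), at
every concentration a positive fraction of the initial cells start
supercritical processes. So, however large $c$ is, the probability that
the culture survives forever tends to 1 as $x_0\to\infty$.

The first effect does not require infinitely many strains. Given $q$
concentrations, Carath\'eodory's theorem provides a mixture of at most
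$q+2$ strains that has the same $q$ mean counts and the same $\lambda$ as
$G_r$.

\section{Detection of heterogeneity}\label{sect:test}

From now on $N$ is the total number of wells, and $a$, $x_0$, $n$ and
$\sigma_\varepsilon>0$ are known. The lower bounds clearly remain true
without this knowledge. A \emph{design} chooses the concentration of each
well as a function of the earlier readings and of an independent
randomization. Each well has its own cells and its own measurement error.
Observing \eqref{eq:C} is equivalent to observing
\begin{equation}\label{eq:V}
V=\frac{2^{a-C}}{x_0}=\frac{Z_{n,x_0}}{x_0}\,e^{\xi},\qquad
\xi\sim N(0,\tau^2),\quad \tau=\sigma_\varepsilon\log 2 .
\end{equation}

For a law $p$ on $\{1,\ldots,2^n\}$ let $P_p$ be the law of $\log V$ when
$Z_n$ has law $p$. The Hellinger distance of two laws with densities
$f,f'$ is given by $d_H^2=\int(\sqrt f-\sqrt{f'})^2$.

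\begin{lemma}\label{lemma:hell}
Let $p,p'$ be laws on $\{1,\ldots,2^n\}$ with means $\mu,\mu'$, and let
$x_0\ge1$.
\begin{enumerate}
\item[(a)] If $\mu=\mu'$, then $d_H(P_p,P_{p'})\le K_1 2^n/x_0$, where
$K_1$ depends only on $\sigma_\varepsilon$.
\item[(b)] In general,
$d_H(P_p,P_{p'})\le K_2\,(|\mu-\mu'|+\|p-p'\|_1/x_0)$, where $K_2$ depends
only on $n$ and $\sigma_\varepsilon$.
\end{enumerate}
\end{lemma}

The factor $2^n$ in (a) is really present in our example. Above the fitted
MIC a fraction of order $2^{-n}$ of the initial cells still grow almost
freely, and this has a large effect on the variance.

\begin{lemma}\label{lemma:var}
For each $r\in(0,1)$ there is $b_r>0$ such that for all $n\ge2$ and
$\vartheta,\beta>0$ there is a concentration at which
\[
\E_{G_r}Z_n^2-\E_{G_1}Z_n^2\ge b_r\,2^n\,(\E_{G_1}Z_n)^2 .
\]
\end{lemma}

\begin{proposition}\label{prop:test}
Let $n\ge2$, and let all wells be read in generation $n$.
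\begin{enumerate}
\item[(i)] If $G$ matches $G_1$, then for every design with $N$ wells the
total variation distance between the laws of the data under $G$ and under
$G_1$ is at most $K_1\sqrt N\,2^n/x_0$.
\item[(ii)] Let $0<r<1$ and $x_0\ge2^n$. Let $N^*$ be the least number of
wells for which some design and some test of $G_1$ against $G_r$ have
error probabilities with sum at most $1/2$. Then
\[
\frac1{4K_1^2}\Big(\frac{x_0}{2^n}\Big)^2\le N^*\le
K_3\Big(\frac{x_0}{2^n}\Big)^2,
\]
where $K_3$ depends only on $r$ and $\sigma_\varepsilon$.
\end{enumerate}
\end{proposition}

In particular, let $n$ be fixed and $N=o(x_0^2)$. Then any statistic that
has a limit distribution under the homogeneous model has the same limit
under $G_r$. This covers the estimators of \cite{BKSV} and every
goodness-of-fit statistic.

\section{Estimation of the mean log-MIC}\label{sect:est}

We measure the error of an estimator by
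$\E_G|\widehat\lambda-\lambda(G)|$. The minimax risk over a class of
populations is the infimum, over designs with $N$ wells and over
estimators, of the largest error in the class.

Fix $\beta_0,\kappa>0$ and $A>1$, and consider the class
\[
\mathcal G=\big\{G:\ B\ge\beta_0\text{ a.s.},\
\E e^{\kappa|\log\Theta|}\le A\big\}.
\]
For $\mathcal T\subset\{1,\ldots,n\}$ let $R_{\mathcal T}(N,x_0)$ be the
minimax risk over $\mathcal G$ when each well is read once, in a generation
that the design may choose from $\mathcal T$. Put $\omega(x)=x\log(e/x)$
for $0<x\le1$, and $\omega(x)=1$ for $x>1$.

\begin{proposition}\label{prop:est}
Let $n\ge2$. The following hold for all $N\ge1$ and $x_0\ge1$.
\begin{enumerate}
\item[(i)] If all wells are read in generation $n$, then the minimax risk
$R$ over the populations that match a given $G_1$ satisfies
\[
\frac{h_n}{2\beta}\Big(1-\frac{K_1\sqrt N\,2^n}{x_0}\Big)
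\le R\le\frac{h_n}{2\beta}.
\]
\item[(ii)] $R_{\{n\}}(N,x_0)\asymp\omega(x_0/\sqrt N)$.
\item[(iii)] If $\mathcal T$ has at least two elements, then
$R_{\mathcal T}(N,x_0)\asymp\omega(1/\sqrt N)$.
\end{enumerate}
Here $\asymp$ means that the ratio of the two sides lies between positive
constants depending only on $n,\sigma_\varepsilon,\beta_0,\kappa$ and $A$.
\end{proposition}

The upper bounds in (ii) and (iii) are attained by nonadaptive designs and
explicit estimators. By Lemma \ref{lemma:area}, if $h(f)\ne h(g)$, then
\begin{equation}\label{eq:solve}
\lambda(G)=\frac{h(f)\,S_g(G)-h(g)\,S_f(G)}{h(f)-h(g)}.
\end{equation}
With two reading times $k\ne l$ we take $f=g_k$ and $g=g_l$, so only mean
counts are needed. With one reading time we take $f=\tilde g_n$ and
$g=g_n$. The second moment of $Z_n$ enters that of $V$ with weight
$1/x_0$, which explains the factor $x_0$ in (ii).

\section{The \emph{Chlamydia} experiment}\label{sect:data}

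In the experiment of \cite{BKSV} $x_0=10^4$, and $n$ is about 10. From
\eqref{eq:h} we get $h_{10}\approx2.70$. Table \ref{tab} shows what
Proposition \ref{prop:match} gives if the fitted curves are taken to be
exact.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c|c}
antibiotic & $\vartheta$ & $\beta$ & $e^{\lambda(G_{1/2})}$ &
possible values of $e^{\lambda(G)}$\\ \hline\hline
azithromycin & $0.139$ & $1.12$ & $0.042$ & $(0.0125,\ 0.139]$\\
ciprofloxacin & $0.175$ & $2.46$ & $0.101$ & $(0.0584,\ 0.175]$
\end{tabular}
\caption{Geometric mean MIC of the populations matching the fitted curves
of \cite{BKSV}, for $n=10$.}\label{tab}
\end{table}

For $r=1/2$ the constant in Proposition \ref{prop:match}(ii) is
\[
(2^{10}-1)M(1/2)=\frac\pi2\sum_{j=0}^9\binom{2j}{j}2^{-j}\approx322 .
\]
So for large $c$ a well contains on average about $31(\vartheta/c)^\beta$
initial cells whose MIC exceeds $c$.

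The experiment used 36 wells per antibiotic, while
$(x_0/2^n)^2\approx95$ and $x_0^2=10^8$. We have not evaluated the
constants in Propositions \ref{prop:test} and \ref{prop:est}, so this is
only a comparison of scales. We do not claim that the cultures in
\cite{BKSV} were heterogeneous, or that their replicate variances are
compatible with every $G_r$.

\section{Conclusion}

The interpretation of the estimator in \cite{BKSV} as a MIC depends on
homogeneity, and the mean dose response curve at one reading time cannot
confirm this assumption. The same curve is produced by mixtures that have
a smaller geometric mean MIC and are inhibited by no concentration. For
$x_0\ge2^n$ it takes order $(x_0/2^n)^2$ wells to detect the mixtures
constructed here, so a larger inoculum makes the task harder.

For the design of experiments, the results favor reading some of the wells
at a second time. For fixed $n$ and over the class $\mathcal G$, the mean
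log-MIC can then be estimated at the rate $\log N/\sqrt N$ whatever the
inoculum. Further reading times up to generation $n$ do not improve this
rate.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lemma:mgf}]
By the beta integral, the law with survival function $(1+e^t)^{-k}$ has
moment generating function
\[
\frac{\Gamma(1+s)\Gamma(k-s)}{\Gamma(k)}
=\frac{\pi s}{\sin\pi s}\prod_{i=1}^{k-1}\Big(1-\frac si\Big),
\qquad|\Re s|<1 .
\]
With \eqref{eq:T} this gives the first formula in \eqref{eq:M}.

The binomial theorem gives $Q(k)=(-1)^{k-1}$ for $k=1,\ldots,n$. Since $Q$
has degree $n-1$, it has one simple zero $\rho_j$ in each interval
$(j,j+1)$, $1\le j\le n-1$, and no other zeros. As $Q(0)=2^n-1$, the
second formula in \eqref{eq:M} follows. By Pascal's rule
\[
Q(s+1)+Q(s)=2(-2)^{n-1}\binom{s-1}{n-1}
=2^n\prod_{i=1}^{n-1}\Big(1-\frac si\Big).
\]
Put $s=\rho_j$, where $j\le n-2$. Exactly $j$ factors on the right are
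negative, so $Q(\rho_j+1)$ has the same sign as $Q(j+1)=(-1)^j$. The only
sign change of $Q$ in $(j+1,j+2)$ therefore lies to the right of
$\rho_j+1$, that is, $\rho_{j+1}>\rho_j+1$.

Differentiating $\log M$ at 0 gives \eqref{eq:h} and
$\Var\,T=\pi^2/3-\sum_j\rho_j^{-2}$. Finally, $h_n$ is a weighted average
of $H_0=0,H_1,\ldots,H_{n-1}$, so $h_n\le H_{n-1}\le1+\log n$. Also,
$h_{n+1}$ is a proper weighted average of $h_n$ and $H_n>h_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:area}]
For a strain $(\theta,\gamma)$ the substitution $u=\gamma(t-\log\theta)$
gives
\[
\int_\R\big[g(m_{\theta,\gamma}(e^t))-\ind_{t<\log\theta}\big]dt
=-\frac{h(g)}\gamma ,
\]
and $\int_\R(\ind_{t<\log\theta}-\ind_{t<0})\,dt=\log\theta$. The integrals
of the absolute values are a constant times $1/\gamma$ and $|\log\theta|$,
respectively. Add the two identities and use Fubini's theorem.
\end{proof}

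\begin{proof}[Proof of Proposition \ref{prop:sd}]
For imaginary $s$ and $\rho>0$
\[
\Big(1-\frac s\rho\Big)^{-1}=\exp\Big\{\frac s\rho+
\int_0^\infty(e^{sx}-1-sx)\frac{e^{-\rho x}}x\,dx\Big\}.
\]
Insert this into \eqref{eq:M}, using
$\pi s/\sin\pi s=\prod_{j\ge1}(1-s/j)^{-1}(1+s/j)^{-1}$. Sum and integral
can be interchanged because $\sum_j\int_0^\infty xe^{-jx}dx<\infty$. We
obtain
\begin{equation}\label{eq:LK}
M(s)=\exp\Big\{-h_ns+\int_\R(e^{sx}-1-sx)\frac{k(x)}{|x|}\,dx\Big\},
\end{equation}
where
\[
k(x)=\sum_{j=1}^\infty e^{-j|x|}-\ind_{x>0}\sum_{j=1}^{n-1}e^{-\rho_jx}.
\]
Since $\rho_j>j$, the function $k$ is positive. It is increasing on
$(-\infty,0)$. Following the usual criterion \cite[Section 15]{Sato}, we
show that it is nonincreasing on $(0,\infty)$. This is clear for $n=1$, so
let $n\ge2$.

Fix $x>0$ and put $\ell(u)=ue^{-ux}$. The inequality $k'(x)\le0$ reads
\begin{equation}\label{eq:key}
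\sum_{j=1}^{n-1}\ell(\rho_j)\le\sum_{j=1}^\infty\ell(j).
\end{equation}
The function $\ell$ increases on $[0,1/x]$ and decreases afterwards. We
move the zeros towards $1/x$ until they form an arithmetic progression.
Let
\[
d=\min_{1\le i\le n-1}\max\{\rho_i-i,\ 1/x-i\}>0 ,
\]
and let $1\le j\le n-1$. By definition $j+d\le\max\{\rho_j,1/x\}$. If the
minimum is attained at some $i\ge j$, then $d\ge\rho_i-i\ge\rho_j-j$ by
the separation in Lemma \ref{lemma:mgf}. If it is attained at some $i<j$,
then $d\ge1/x-i>1/x-j$. In both cases $j+d\ge\min\{\rho_j,1/x\}$. Thus
$j+d$ lies between $\rho_j$ and $1/x$, and so $\ell(\rho_j)\le\ell(j+d)$.

Since $\sum_{j\ge1}e^{-jx}=(1-e^{-x})\sum_{j\ge1}je^{-jx}$, we have
\[
\sum_{j=1}^\infty\ell(j+d)
=e^{-dx}\big(1+d(1-e^{-x})\big)\sum_{j=1}^\infty\ell(j).
\]
The factor in front of the last sum is at most $e^{-dx}(1+dx)\le1$. This
proves \eqref{eq:key}.

It follows that
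\begin{equation}\label{eq:Lambda}
\Lambda(dx)=\frac{k(x)-k(x/r)}{|x|}\,dx
\end{equation}
is a nonnegative measure with finite second moment. By \eqref{eq:LK}
\[
\frac{M(s)}{M(rs)}=\exp\Big\{-(1-r)h_ns+
\int_\R(e^{sx}-1-sx)\,\Lambda(dx)\Big\}.
\]
By the L\'evy--Khintchine formula the right-hand side equals
$\E e^{sU_r}$, $s\in i\R$, for an infinitely divisible $U_r$. For later use
we note that
\begin{equation}\label{eq:Umom}
\E U_r=-(1-r)h_n,\qquad
\Var\,U_r=\int x^2\Lambda(dx)\le\Var\,T\le\frac{\pi^2}3 .
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:match}]
By \eqref{eq:mean}, $G$ matches $G_1$ if and only if
\begin{equation}\label{eq:match}
\log\Theta+T/B\eqd\log\vartheta+T/\beta .
\end{equation}
By Proposition \ref{prop:sd} this holds for each $G_r$.

Let $G$ match $G_1$. Since $\mu_n(m)-1\ge m/2$,
\[
\E\frac{c^\beta}{1+(c/\Theta)^B}\le c^\beta(\E_{G_1}Z_n-1)
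\longrightarrow\vartheta^\beta\qquad\text{as }c\to\infty.
\]
On the event $B<\beta$ the integrand tends to infinity, so $B\ge\beta$
a.s.~by Fatou's lemma. If $B$ is a given constant, then \eqref{eq:match}
determines the law of $\Theta$, because $M$ has no zeros on the imaginary
axis. This proves (i).

As $B\ge\beta$, the variable $T/B$ is integrable. By \eqref{eq:match} so
is $\log\Theta$, and
\[
\lambda(G)=\log\vartheta-h_n\big(\beta^{-1}-\E B^{-1}\big).
\]
Here $0<\E B^{-1}\le\beta^{-1}$, and $\E B^{-1}=r/\beta$ under $G_r$. This
proves (iii).

For (ii), independence in Proposition \ref{prop:sd} shows that for
$|\Re s|<1$
\[
\E e^{sU_r}=F(s):=\frac{M(s)}{M(rs)}
=\frac{\sin\pi rs}{r\sin\pi s}\,\frac{Q(s)}{Q(rs)}.
\]
Choose $1<s_1<\min\{2,1/r\}$. In the strip $1/2\le\Re s\le s_1$ the
function $M(rs)$ is analytic and nonzero. Hence the only singularity of
$F$ there is a simple pole at 1. Since $Q(1)=1$,
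\[
\lim_{s\to1}(1-s)F(s)=\frac1{(2^n-1)M(r)} .
\]
Moreover, $F(s)=O(e^{-\pi(1-r)|\Im s|})$ as $|\Im s|\to\infty$, uniformly
in the strip. By Fourier inversion, and by moving the line of integration
to $\Re s=s_1$, the variable $U_r$ has density
\[
\frac1{2\pi i}\int_{\Re s=1/2}F(s)e^{-st}\,ds
=\frac{e^{-t}}{(2^n-1)M(r)}+O(e^{-s_1t}).
\]
Integrating over $t>\beta\log(c/\vartheta)$ gives (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:hell}]
Let $\phi$ be the density of $\xi$, and $\psi(y,w)=\phi(y-\log w)$. For a
compact interval $I\subset(0,\infty)$ put
\[
\bar\psi_I(y)=\sup_{w\in I}
\big(|\partial_w\psi(y,w)|+|\partial^2_w\psi(y,w)|\big).
\]
There is $K=K(I,\tau)$ such that $\bar\psi_I(y)\le Ke^{K|y|}\phi(y)$, and
$\psi(y,w)\ge K^{-1}e^{-K|y|}\phi(y)$ for $w\in I$. Consequently, if $f$
and $f'$ are mixtures of the densities $\psi(\cdot,w)$, $w\in I$, then
\begin{equation}\label{eq:chi}
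|f-f'|\le\Delta\,\bar\psi_I\quad\text{implies}\quad
d_H^2\le\int\frac{(f-f')^2}{f'}\le K'(I,\tau)\,\Delta^2 .
\end{equation}

(a) Put $\delta=2^n/x_0$. As $d_H\le\sqrt2$, we may assume $\delta\le1$.
Let $Z_n$ have law $p$. The variable $Z_n/\mu$ has mean 1 and takes values
in $(0,2^n]$. Hence its variance is at most $2^n$, and its fourth central
moment is at most $2^{3n}$. For $W=Z_{n,x_0}/(x_0\mu)$ we get
\begin{equation}\label{eq:Wmom}
\E(W-1)^2\le\delta,\qquad\E(W-1)^4\le3\delta^2+\delta^3\le4\delta^2 .
\end{equation}
Let $I=[1/2,3/2]$. Put $W^*=W$ if $W\in I$, and $W^*=1$ otherwise. Then
\[
\p(W^*\ne W)\le64\delta^2,\qquad|\E W^*-1|\le2\delta,\qquad
\E(W^*-1)^2\le\delta .
\]
By the first bound, the squared Hellinger distance between the laws of
$\log W+\xi$ and $\log W^*+\xi$ is at most $128\delta^2$. By the other two
and Taylor's formula,
\[
|\E\psi(y,W^*)-\psi(y,1)|\le2\delta\,\bar\psi_I(y).
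\]
Using \eqref{eq:chi} and shifting by $\log\mu$, we find that $P_p$ is
within Hellinger distance $K''(\tau)\delta$ of $N(\log\mu,\tau^2)$. The
same is true of $P_{p'}$, and (a) follows.

(b) Let $I=[1,2^n]$. We change the laws of the $x_0$ summands of
$Z_{n,x_0}$ from $p$ to $p'$ one at a time, as in Lindeberg's method. In
one step condition on the other summands. Let $S$ be their sum, and
$w=(S+1)/x_0\in I$. For $1\le z\le2^n$ also $(S+z)/x_0\in I$, and
\[
\Big|\psi\Big(y,\frac{S+z}{x_0}\Big)-\psi(y,w)
-\frac{z-1}{x_0}\,\partial_w\psi(y,w)\Big|
\le\frac{4^n}{x_0^2}\,\bar\psi_I(y).
\]
Summing against $p(z)-p'(z)$, we see that this step changes the density of
$\log V$ by at most
$(|\mu-\mu'|/x_0+4^n\|p-p'\|_1/x_0^2)\,\bar\psi_I(y)$. Add up the $x_0$
steps and apply \eqref{eq:chi}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:var}]
Replacing $c$ by $(c/\vartheta)^\beta$, we may assume
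$\vartheta=\beta=1$. By Lemma \ref{lemma:area} and \eqref{eq:htilde}
\[
S_{\tilde g_n}(G_r)-S_{\tilde g_n}(G_1)=(1-r)(\tilde h_n-h_n)>0 .
\]
As the means agree, for each $n\ge2$ there is a concentration at which
$\E_{G_r}Z_n^2>\E_{G_1}Z_n^2$. It is therefore enough to prove the lemma
for all $n$ larger than a bound depending on $r$.

We take $c=3$. Under $G_1$ we have $m=1/2$, so $\mu_n(m)\le3/2$. The second
moments $\nu_n=\E_{G_1}Z_n^2$ satisfy $\nu_0=1$ and
$\nu_{n+1}=\frac34+\frac12(\nu_n+\mu_n(m)^2)$, so $\nu_n\le4$. It remains
to show that $\liminf_n2^{-n}\E_{G_r}Z_n^2>0$.

By Chebyshev's inequality $\p(T>-h_n-3)\ge1/2$. On the event
$U_r\ge rh_n+5$ we have $(\log3-U_r)/r\le-h_n-3$, and then
$\E(Z_n\mid U_r)\ge(2^n-1)/2\ge2^{n-2}$ by \eqref{eq:mean}. Hence
\begin{equation}\label{eq:second}
\E_{G_r}Z_n^2\ge4^{n-2}\,\p(U_r\ge rh_n+5).
\end{equation}

Put $x=h_n+9$. Write $U_r\eqd U'+J$ with independent summands, where $J$
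is compound Poisson, and its L\'evy measure is the restriction of
$\Lambda$ to $(x,\infty)$. By \eqref{eq:Umom}, $\E J\le\pi^2/(3x)<1$, so
$\E U'\ge-(1-r)h_n-1$. Also $\Var\,U'\le\pi^2/3$. Chebyshev's inequality
gives $\p(U'\ge-(1-r)h_n-4)\ge1/2$. Since $J>0$ implies $J>x$,
\begin{equation}\label{eq:jump}
\p(U_r\ge rh_n+5)\ge\tfrac12\big(1-e^{-\Lambda(x,\infty)}\big).
\end{equation}

Let $\delta=\rho_1-1\in(0,1)$. Since $\rho_j>j$ for all $j$, we have for
$y>0$
\[
k(y)\ge e^{-y}-e^{-\rho_1y}\ge\delta y\,e^{-(1+\delta)y}.
\]
Using \eqref{eq:Lambda} and $x/r\ge x+1-r$,
\begin{equation}\label{eq:tail}
\Lambda(x,\infty)=\int_x^{x/r}\frac{k(y)}y\,dy
\ge(1-r)\,\delta\,e^{-(1+\delta)(h_n+10)} .
\end{equation}
To find $\delta$, compute $-Q'(1)/Q(1)$ from the zeros and from the
definition of $Q$:
\[
\sum_{j=1}^{n-1}\frac1{\rho_j-1}=\sum_{j=1}^{n-1}\frac{2^j}j
\sim\frac{2^n}n .
\]
The terms with $j\ge2$ on the left lie in $(0,1)$, so
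$\delta\sim n2^{-n}$. As $h_n\le1+\log n$, \eqref{eq:tail} gives
$\liminf_n2^n\Lambda(x,\infty)>0$. Together with \eqref{eq:second} and
\eqref{eq:jump} this completes the proof.
\end{proof}

In the remaining proofs we use Le Cam's two-point method, see
\cite[Chapter 2]{Tsybakov}, in the following form. Suppose that under $G$
and $G'$ the laws of one reading are within Hellinger distance $\Delta$,
for every concentration and every permitted generation. We may assume
$\Delta\le\sqrt2$. Condition on the randomization of the design, and
integrate out the readings from the last to the first. This shows that the
Hellinger affinity of the two laws of the data is at least
$(1-\Delta^2/2)^N\ge1-N\Delta^2/2$. So their total variation distance
satisfies
\begin{equation}\label{eq:tv}
d_{TV}\le\sqrt N\Delta .
\end{equation}
The error probabilities of any test have sum at least $1-d_{TV}$, and for
any estimator
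\begin{equation}\label{eq:lecam}
\max\big\{\E_G|\widehat\lambda-\lambda(G)|,\,
\E_{G'}|\widehat\lambda-\lambda(G')|\big\}
\ge\tfrac12|\lambda(G)-\lambda(G')|\,(1-d_{TV}).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:test}]
Part (i) follows from Lemma \ref{lemma:hell}(a) and \eqref{eq:tv}. It
implies the lower bound in (ii).

For the upper bound put all wells at the concentration given by Lemma
\ref{lemma:var}, and let $\mu$ be the common mean of $Z_n$. By
\eqref{eq:V}
\begin{equation}\label{eq:V2}
\E V^2=e^{2\tau^2}\Big(\mu^2+\frac{\E Z_n^2-\mu^2}{x_0}\Big).
\end{equation}
Thus the means of $(V/\mu)^2$ under $G_r$ and $G_1$ differ by at least
$b_r2^n/x_0$. Since $x_0\ge2^n$, \eqref{eq:Wmom} gives
$\E(V/\mu)^4\le40e^{8\tau^2}$ under both populations. Reject $G_1$ if the
sample mean of $(V/\mu)^2$ exceeds the midpoint of the two means. By
Chebyshev's inequality each error probability is at most
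\[
\frac{160\,e^{8\tau^2}}{Nb_r^2}\Big(\frac{x_0}{2^n}\Big)^2 ,
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:est}]
In (i) the upper bound is attained by the midpoint of the interval in
Proposition \ref{prop:match}(iii). For the lower bound apply
\eqref{eq:lecam} and Proposition \ref{prop:test}(i) to $G_1$ and $G_r$, and
let $r\to0$.

Put $\eta=\min\{1,x_0/\sqrt N\}$ in case (ii), and $\eta=1/\sqrt N$ in case
(iii). Below $K$ denotes constants depending only on
$n,\sigma_\varepsilon,\beta_0,\kappa$ and $A$.

\smallskip
\emph{Lower bounds.} Take $\vartheta=1$, $\beta=\max\{\beta_0,2\kappa\}$
and $L=\log(e/\eta)/(2\kappa)$. Let $G_r^v$ be the population $G_r$ with
every MIC multiplied by $e^v$. The quantities $\eta L$,
$\eta e^{\kappa L}$ and $\eta Le^{\kappa L}$ are bounded for
$\eta\in(0,1]$. Under $G_{1/2}$ we have
$\E e^{\kappa|\log\Theta|}\le\E e^{|U_{1/2}|/2}<\infty$, while under $G_1$
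this moment is $1<A$. Hence for a small enough constant $\delta>0$,
independent of $\eta$, all the mixtures below are probability laws and
belong to $\mathcal G$.

For (ii) consider
\[
G=(1-\delta\eta L)G_1+\delta\eta\int_0^LG_1^v\,dv,\qquad
G'=(1-\delta\eta L)G_1+\delta\eta\int_0^LG_{1/2}^v\,dv .
\]
By Proposition \ref{prop:match} they give the same mean of $Z_n$ at every
concentration, and
\[
\lambda(G)-\lambda(G')=\delta\eta L\,\frac{h_n}{2\beta}.
\]
Let $D(t)$ be the $\ell_1$ distance between the laws of $Z_n$ under $G_1$
and $G_{1/2}$ at concentration $e^t$. Under both populations Markov's
inequality and \eqref{eq:mean} give
\[
\p(Z_n\ne1)\le2^n\,\p(T>\beta t),\qquad
\p(Z_n\ne2^n)\le2^n\,\p(T\le\beta t).
\]
Therefore $D(t)\le2^{n+2}\min\{\p(T>\beta t),\p(T\le\beta t)\}$, which is
integrable over $\R$. So at every concentration $e^t$ the $\ell_1$ distance
between the laws of $Z_n$ under $G$ and $G'$ is at most
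\[
\delta\eta\int_0^LD(t-v)\,dv\le K\delta\eta .
\]
By Lemma \ref{lemma:hell}(b) we can take
$\Delta=K\delta\eta/x_0\le K\delta/\sqrt N$ in \eqref{eq:tv}. For small
$\delta$ we get $d_{TV}\le1/2$, and \eqref{eq:lecam} gives a lower bound
of order $\eta L$, that is, of order $\omega(\eta)$.

For (iii) take $G=G_1$ and $G'=(1-\delta\eta)G_1+\delta\eta G_1^L$. Their
mean log-MICs differ by $\delta\eta L$. At every concentration and for
every $k\le n$, the two laws of $Z_k$ live on $\{1,\ldots,2^n\}$ and have
$\ell_1$ distance at most $2\delta\eta$. Their means differ by at most
$2^n\delta\eta$. Lemma \ref{lemma:hell}(b) allows
$\Delta=K\delta/\sqrt N$, and we finish as before.

\smallskip
\emph{Upper bounds.} On $\mathcal G$ we have
$|\lambda(G)|\le\kappa^{-1}\log A$. So $\widehat\lambda=0$ suffices if
$\eta=1$, and we may assume $\eta<1$. Then $N\ge2$. Put
$\kappa'=\min\{\kappa,\beta_0\}$, and now let $L=\log(e/\eta)/\kappa'$.

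For a strain with $\gamma\ge\beta_0$ and $m=m_{\theta,\gamma}(e^t)$,
\[
\frac m2\le\min\{1,e^{-\gamma(t-\log\theta)}\}
\le e^{-\kappa'(t-\log\theta)},
\qquad\text{and likewise}\qquad
1-\frac m2\le e^{\kappa'(t-\log\theta)} .
\]
Let $g$ be one of $g_1,\ldots,g_n,\tilde g_n$. On $[0,2]$ we have
$|g(m)|\le Km$ and $|1-g(m)|\le K(2-m)$. Hence for $G\in\mathcal G$
\begin{equation}\label{eq:bias}
\big|\E g(m_{\Theta,B}(e^t))-\ind_{t<0}\big|\le Ke^{-\kappa'|t|}.
\end{equation}

Form $\lfloor N/2\rfloor$ pairs of wells. For each pair independently draw
$t$ uniformly from $[-L,L]$, and use the concentration $e^t$ in both wells.
Let $V_1,V_2$ be the readings \eqref{eq:V}. Suppose that a function $Y$ of
these readings satisfies
\begin{equation}\label{eq:Y}
\E(Y\mid t)=\E\big(g(m_{\Theta,B}(e^t))\mid t\big),\qquad
\E Y^2\le KN\eta^2 .
\end{equation}
Let $\widehat S_g$ be the average of $2L(Y-\ind_{t<0})$ over the pairs. By
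\eqref{eq:bias} its bias as an estimator of $S_g(G)$ is at most
$Ke^{-\kappa'L}\le K\eta$. Since $N\eta^2\ge1$, its standard deviation is
at most $KL\eta$. Thus $\E|\widehat S_g-S_g(G)|\le K\omega(\eta)$. By
\eqref{eq:solve} it suffices to satisfy \eqref{eq:Y} for two polynomials
with different values of $h$.

In case (iii), $N\eta^2=1$. Read the two wells in different generations
$k,l\in\mathcal T$. The variables
\[
\frac{e^{-\tau^2/2}V_1-1}{2^k-1},\qquad\frac{e^{-\tau^2/2}V_2-1}{2^l-1}
\]
satisfy \eqref{eq:Y} for $g_k$ and $g_l$, and $h_k\ne h_l$ by Lemma
\ref{lemma:mgf}.

In case (ii), $N\eta^2=x_0^2$. By \eqref{eq:V} and \eqref{eq:V2}, given
$t$ the variables
\[
X=e^{-\tau^2/2}V_1,\qquad
X'=x_0e^{-2\tau^2}V_1^2-(x_0-1)e^{-\tau^2}V_1V_2
\]
have means $\E_GZ_n$ and $\E_GZ_n^2$. Their second moments are at most
$Kx_0^2$, because $V\le2^ne^\xi$. So $(X-1)/(2^n-1)$ and
$(X'-2X+1)/(2^n-1)^2$ satisfy \eqref{eq:Y} for $g_n$ and $\tilde g_n$.
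Finally, $\tilde h_n\ne h_n$ by \eqref{eq:htilde}.
\end{proof}

\end{document}
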